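# The Power an Adaptive Enrichment Design Must Give Up: Asymptotically Sharp Tradeoffs at Fixed Total Sample Size

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rosenblum showed that adaptive enrichment can gain overall power when only a target subpopulation benefits, but must then lose power for the combined population when everyone benefits. We ask how large the gain can be for a given loss. We assume two subpopulations, normal outcomes with a known common variance, a fixed total sample size, and error rates $\alpha<\beta\le1/2$. Designs use treatment–control differences and may shift enrollment toward the target in any number of stages.

We prove a closed-form upper bound on the gain. With $\beta$ fixed, two-stage designs attain it asymptotically, on the probit scale, when either $\alpha$ or the loss tends to zero. At fixed $\alpha$ and vanishing loss we find the optimal gain to first order. A standard design attains it if the target is at least half of the population. Otherwise adaptive designs are better by an unbounded factor. If overall power under a common benefit must be preserved, adaptive designs beat all fixed enrichment designs by an unbounded factor in this limit, at every prevalence. In contrast, at the loss of 0.05 in Rosenblum's main example, an explicit single-stage design dominates his optimized adaptive design.

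*Some key words:* Adaptive enrichment design; Familywise error rate; Overall power; Power envelope.

## 1. INTRODUCTION

Rosenblum (2014, 2015) compared trial designs at two alternatives. At $\omega_C$ the treatment benefits two subpopulations equally, and at $\omega_1$ it benefits only the first. His benchmark is the uniformly most powerful test of the combined population null hypothesis $H_{0C}$, with enrollment proportional to prevalence.

His Theorem 2 gives two-stage designs that match the benchmark's overall power at $\omega_C$ and exceed it at $\omega_1$. We call this excess the *gain*. His Theorem 3 shows that a positive gain reduces the power to reject $H_{0C}$ at $\omega_C$. We call this reduction the *cost*. His main example gains 0.12 at a cost of 0.05.

These theorems leave open how much a given cost can buy. They also leave open whether more stages would help, and whether the gain comes from adapting or merely from enrolling more of the first subpopulation.

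We bound the gain for every cost and any number of stages (Section 4). The bound is asymptotically attained with two stages when the cost or the significance level is small (Sections 5 and 6). We then find the first-order optimal gains of standard, fixed and adaptive designs at small cost (Section 7), which reveal a threshold at prevalence $1/2$. Finally, we improve Rosenblum's example without an interim analysis (Section 8). All results are for the normal model of Section 3, and the proofs are in the appendices.

## 2. RELATED WORK

Tsiatis and Mehta (2003) showed that certain designs which adapt the sample size are dominated by group sequential tests. Rosenblum's paper asks the corresponding question for enrichment. We use his Neyman–Pearson argument that matching the benchmark at $\omega_C$ forces the pooled test. Our two-stage designs simplify those of Rosenblum and van der Laan (2011).

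Rosenblum, Liu and Yen (2014) computed optimal power tradeoffs for standard designs by linear programming. They observed that the curves are steep near zero cost, and Theorem 3(ii) gives the exact rate in our two-hypothesis problem. Ondra et al. (2019), Rosenblum, Fang and Liu (2020), and Burnett and Jennison (2021) optimized two-stage enrichment designs numerically. Ondra et al. also showed the value of fixed oversampling under utility criteria. To our knowledge, no matching upper and lower bounds on the present tradeoff were known for multi-stage designs.

Lemma 1(i) is a form of the fully adaptive composition theorem for Gaussian differential privacy (Smith and Thakurta, 2022; Koskela, Tobaben and Honkela, 2022). We include a short proof. The standard design in Theorem 3(ii) is a correlation-adjusted split of the significance level, as in Spiessens and Debois (2010).

## 3. PROBLEM DEFINITION

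### 3.1. Data and Hypotheses

The subpopulations have known prevalences $p_1,p_2\in(0,1)$, with $p_1+p_2=1$, and treatment effects $\Delta_1,\Delta_2$. Outcomes are normal with known variance $\sigma^2$, and the total sample size is $n$. Put $x_s=n^{1/2}\Delta_s/(2\sigma)$ and $x_C=p_1x_1+p_2x_2$. The null hypotheses are $H_{0C}:x_C\le0$ and $H_{01}:x_1\le0$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $0<\alpha<\beta\le1/2$, define
$$z=\Phi^{-1}(1-\alpha),\quad z_\beta=\Phi^{-1}(1-\beta),\quad \delta=z+z_\beta,\quad c=z-\delta/2>0,\quad \kappa=\sqrt{p_1p_2}.$$
The sample size gives the benchmark power $1-\beta$ at $\omega_C$. In terms of $x=(x_1,x_2)$, the alternatives are then $\omega_C=(\delta,\delta)$ and $\omega_1=(\delta,0)$.

Enrolling $an$ participants from subpopulation $s$, half to each arm, yields a scaled treatment–control difference with distribution $N(ax_s,a)$. We ignore integer constraints on sample sizes.

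### 3.2. Designs

A design has any finite number of stages. At each stage it chooses how much to enroll from each subpopulation, as a measurable function of earlier differences and external randomization. It tests the hypotheses at the end.

Let $T_s$ be the total fraction enrolled from subpopulation $s$, so $T_1+T_2=1$. Let $S_s$ be the sum of that subpopulation's scaled differences, and put $Z_s=S_s/\sqrt{T_s}$. The pooled z-statistic is $Z=S_1+S_2$.

A design is *valid* if, for every $x\in\mathbb R^2$, it rejects a true null hypothesis with probability at most $\alpha$. We compare three nested classes of valid designs:

- the enrichment designs $\mathcal E$, for which $T_1\ge p_1$ always;
- the fixed designs $\mathcal F\subset\mathcal E$, whose enrollment is set in advance;
- the standard designs $\mathcal S\subset\mathcal F$, for which $T_1=p_1$.

Using only differences loses nothing if power guarantees must hold for all control-arm means. Indeed, once the average of the two arm means is fixed in each subpopulation, the remaining data act as external randomization. Rosenblum writes his alternatives with control means zero, but the designs he constructs do not use that knowledge. We exclude designs that would.

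### 3.3. Cost and Gain

Both hypotheses are false at $\omega_C$ and $\omega_1$, so overall power there is the probability of any rejection. The benchmark's overall power at $\omega_1$ is $\Phi(\delta p_1-z)$. Define
$$\text{cost}=1-\beta-P_{\omega_C}(\text{reject }H_{0C}),\qquad \text{gain}=P_{\omega_1}(\text{any rejection})-\Phi(\delta p_1-z).$$
A design is *matched* if its overall power at $\omega_C$ is $1-\beta$.

For $0<\varepsilon<1-\beta$, let $G_{\mathcal C}(\varepsilon)$ be the supremum of the gain over designs in the class $\mathcal C$ with cost at most $\varepsilon$. Let $G^*_{\mathcal C}(\varepsilon)$ be the same supremum over matched designs. Write
$$\ell=\sqrt{2\log(1/\varepsilon)},\qquad z_\varepsilon=\delta-\Phi^{-1}(1-\beta-\varepsilon)>z.$$

## 4. UPPER BOUND ON THE GAIN OF ANY DESIGN

**THEOREM 1.** *Consider any valid design with cost at most $\varepsilon$. Let $m\in[0,\delta]$ and $\rho\ge0$, and suppose that $(\delta-m)^2T_1+m^2T_2\le\rho^2$ always. Then*
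$$\text{gain}\le\Phi\{\Phi^{-1}(\eta_m)+\rho\},\qquad \eta_m=\Phi(m-z)-\Phi(m-z_\varepsilon)\le\varepsilon\,\frac{\phi(z-m)}{\phi(z_\beta)}.\tag{1}$$
*One may always take $m=\rho=\delta/2$. For designs in $\mathcal E$, one may take any $m\in[\delta/2,\delta]$ with $\rho^2=p_1(\delta-m)^2+p_2m^2$.*

The proof is in Appendix B. It shows that all gain must come from rejecting $H_{01}$ alone. A small cost makes this event rare at every common effect between $0$ and $\omega_C$. The midpoint of that segment differs from $\omega_1$ by $\pm\delta/2$ in each subpopulation, so no enrollment rule can make the two easier to distinguish.

Letting $\varepsilon\downarrow0$ gives the conclusion of Rosenblum's Theorem 3 for any number of stages and any enrollment rule.

## 5. A SUBCLASS OF TWO-STAGE DESIGNS

For $q\in(p_1,1)$ and $h>0$, define the design $B(q,h)$ as follows.

1. Enroll a fraction $(1-q)/p_2$ of the sample from the combined population.
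2. If the stage 1 z-statistic of subpopulation 2 is at most $\theta=\sqrt{1-q}\,z-\sqrt q\,h$, enroll the rest from subpopulation 1, so that $T_1=q$. Reject $H_{01}$ if $Z>z$.
3. Otherwise enroll the rest from the combined population. Reject $H_{0C}$ if $Z>z$.

Define
$$v(q)=\delta\bigl(q,\sqrt{q(1-q)}\bigr),\qquad V=\{(a,b):0<\sqrt{1-q}\,(a-z)\le\sqrt q\,(b-h)\}.$$

**PROPOSITION 1.** *Suppose that*
$$h\ge z\sqrt{1-q}/(1+\sqrt q).\tag{2}$$
*Then $B(q,h)$ is valid and matched. Let $(X,W)$ be normal with identity covariance, with mean $(\delta,0)$ at $\omega_C$ and mean $v(q)$ at $\omega_1$. Then*
$$\text{cost}=P_{\omega_C}\{(X,W)\in V\}\le e^{-h^2/2},\qquad \text{gain}=P_{\omega_1}\{(X,W)\in V,\ X\le z+\delta(q-p_1)\}.$$

The proof is also in Appendix B.

## 6. MAIN THEOREM

As $q$ varies, $v(q)$ traces the semicircle with center $(\delta/2,0)$ and radius $\delta/2$. The optimal gain is governed by the signed distance from the point $(z,\ell)$ to the arc $q\ge p_1$. Put $w=\sqrt{c^2+\ell^2}$ and $q_0=(1+c/w)/2$. Then $v(q_0)=(\delta/2)(1+c/w,\ \ell/w)$ is the nearest point of the semicircle. Define
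$$d=\begin{cases}w-\delta/2,&p_1\le q_0,\\ \|(z,\ell)-v(p_1)\|,&p_1>q_0.\end{cases}$$

**THEOREM 2.** *Fix $p_1\in(0,1)$ and $0<\alpha_0<\beta\le1/2$. Along any sequence with $\alpha\le\alpha_0$, $0<\varepsilon<1-\beta$ and $\alpha\varepsilon\to0$,*
$$\Phi^{-1}\{G_{\mathcal E}(\varepsilon)\}=-d+o(1),\qquad \Phi^{-1}\{G^*_{\mathcal E}(\varepsilon)\}=-d+o(1).$$
*Valid designs $B(q,h)$ with cost at most $\varepsilon$ attain this value.*

At this precision, nothing is gained from extra stages or from giving up overall power at $\omega_C$.

**COROLLARY 1.** *Fix $p_1$ and $\beta$. Let $\alpha\to0$, with $\varepsilon$ bounded away from $1-\beta$ and $\log(1/\varepsilon)/z\to\lambda\in[0,\infty)$. Then*
$$G_{\mathcal E}(\varepsilon)\to\Phi(z_\beta-2\lambda),\qquad G^*_{\mathcal E}(\varepsilon)\to\Phi(z_\beta-2\lambda),\qquad G_{\mathcal F}(\varepsilon)\to0.$$

Thus any gain below $1-\beta$ can be had at a cost exponentially small in $z$, and the corollary gives the exact exponent. Both results are proved in Appendix C.

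## 7. POWER TRADEOFFS AT A FIXED SIGNIFICANCE LEVEL

At fixed $\alpha$ we can determine the optimal gains up to a factor $1+o(1)$. Define
$$R(q)=\exp\{\delta\sqrt{q(1-q)}\,\ell-(1-q)\delta c\}.$$

**THEOREM 3.** *Fix $p_1\in(0,1)$ and $0<\alpha<\beta\le1/2$. As $\varepsilon\to0$:*

*(i) $G_{\mathcal E}(\varepsilon)\sim G^*_{\mathcal E}(\varepsilon)\sim\varepsilon R\{\max(p_1,1/2)\}$;*

*(ii) $G_{\mathcal S}(\varepsilon)\sim G_{\mathcal F}(\varepsilon)\sim\varepsilon R(p_1)$;*

*(iii) $G^*_{\mathcal F}(\varepsilon)\sim e\,\delta\kappa\,\dfrac{\phi(z-\delta p_1)}{\phi(z_\beta)}\,\varepsilon\ell$, where $e$ is the base of natural logarithms.*

The proof is in Appendix D. Parts (i) and (ii) give
$$\frac{G_{\mathcal E}(\varepsilon)}{G_{\mathcal S}(\varepsilon)}\longrightarrow\begin{cases}1,&p_1\ge1/2,\\ \infty,&p_1<1/2.\end{cases}$$
So a first-order analogue of the Tsiatis–Mehta conclusion holds for this tradeoff exactly when $p_1\ge1/2$. When $p_1<1/2$, the designs $B(1/2,h)$ are first-order optimal. They hold the interim analysis once subpopulation 2 has supplied half of the total planned sample.

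For matched designs, Rosenblum's Theorem 1 says that $G^*_{\mathcal S}=0$. Parts (i) and (iii) show that $G^*_{\mathcal E}/G^*_{\mathcal F}\to\infty$ for every $p_1$. Hence, when cost is counted as a third criterion, there are low-cost adaptive designs that no fixed oversampling can dominate.

## 8. EXAMPLE: A FIXED DESIGN THAT DOMINATES AN OPTIMIZED ADAPTIVE DESIGN

Take $\alpha=0.05$, $\beta=0.2$ and $p_1=1/2$, as in Rosenblum's antidepressant example. Enroll 64% of the sample from subpopulation 1 in a single stage, and put
$$Z=0.8Z_1+0.6Z_2,\qquad Z_C=0.6Z_1+0.8Z_2.$$
Reject nothing unless $Z>z$. In that case, reject $H_{0C}$ if $Z_C>z$, and reject $H_{01}$ if $Z_C\le z$ or $Z_1>1.7$.

Appendix E proves that this design is valid. Table 1 compares it with the design that maximizes the gain in Rosenblum's class at cost 0.05.

**Table 1.** *Power of the two designs. The adaptive row is obtained from the rounded entries for $A^{0.75,0.5+}$ in Rosenblum (2014, Table 1). The fixed row gives lower bounds.*

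| Design | Overall, $\omega_C$ | $H_{0C}$, $\omega_C$ | $H_{01}$, $\omega_C$ | Overall, $\omega_1$ | $H_{0C}$, $\omega_1$ | $H_{01}$, $\omega_1$ |
|---|---|---|---|---|---|---|
| Adaptive | 0.80 | 0.75 | 0.51 | 0.46 | 0.27 | 0.42 |
| Fixed | 0.800 | 0.750 | 0.590 | 0.478 | 0.321 | 0.430 |

The fixed design is at least as good on all six criteria. This is consistent with Rosenblum's Theorem 2, whose competitors must have $T_1=p_1$.

## 9. DISCUSSION AND LIMITATIONS

Theorem 1 holds at every cost, but we have proved its sharpness only asymptotically. In the setting of Section 8, it shows that a gain of 0.12 costs at least 0.0059, while Rosenblum's design pays 0.05. The exact optimum at such costs remains open.

Some of our asymptotically optimal designs have one very small stage. This happens when $\alpha\to0$ in Corollary 1, and for the matched designs with $p_1\ge1/2$ in Theorem 3. They therefore fall outside Rosenblum's restriction that each stage contain at least 5% of the sample. We have also not charged for screening or trial duration, both of which oversampling increases.

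## APPENDIX A. LEMMAS USED IN THE PROOFS

**LEMMA 1.** *(i) If $\sum_s(x_s-y_s)^2T_s\le\rho^2$ always, then every event $A$ of the trial satisfies $P_x(A)\le\Phi[\Phi^{-1}\{P_y(A)\}+\rho]$.*

*(ii) Suppose that $T_1\ge p_1$ always, and that some hypothesis is rejected exactly when $Z>z$. Then the design is matched, and its error probability is at most $\alpha$ when both hypotheses are true.*

*(iii) A valid matched design rejects some hypothesis exactly when $Z>z$, almost surely under every $x$.*

*Proof.* Put $M=\sum_s(x_s-y_s)(S_s-y_sT_s)$ and $Q=\sum_s(x_s-y_s)^2T_s$. Enrollment decisions cancel from likelihood ratios, so the ratio of $y+u(x-y)$ to $y$ is $\exp(uM-u^2Q/2)$. Let $\xi$ be an independent standard normal variable, and set $M'=M+\sqrt{\rho^2-Q}\,\xi$. Integrating out $\xi$ gives
$$E_y[1_A\exp(uM'-u^2\rho^2/2)]=P_{y+u(x-y)}(A),\qquad u\in\mathbb R.$$
Taking $A$ to be the whole space shows that $M'\sim N(0,\rho^2)$ under $y$. At $u=1$, among events of given $P_y$-probability, the left side is largest for an upper tail of $M'$. This proves (i).

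Taking $x-y=(1,1)$ and $\rho=1$ shows that $Z-\sum_sy_sT_s$ is standard normal under every $y$. Thus $Z\sim N(\delta,1)$ at $\omega_C$. If both hypotheses hold at $x$ and $T_2\le p_2$, then
$$\sum_sx_sT_s=(T_2/p_2)x_C+(1-T_2/p_2)x_1\le0.$$
This proves (ii).

The likelihood ratio of $\omega_C$ to $0$ is $\exp(\delta Z-\delta^2/2)$, and all the $P_x$ are mutually absolutely continuous. Part (iii) follows from uniqueness in the Neyman–Pearson lemma. ∎

**LEMMA 2.** *A design in $\mathcal F$ with $T_1=p_1+U$ and cost at most $\varepsilon$ has $\delta U^2\le2(z_\varepsilon-z)$.*

*Proof.* The point $y=\delta U(p_2,-p_1)$ satisfies $H_{0C}$, and
$$\sum_s(\delta-y_s)^2T_s=\delta^2\{1-2U^2+U^2(p_2^2T_1+p_1^2T_2)\}\le\delta^2(1-U^2).$$
Lemma 1(i) gives $\delta-z_\varepsilon\le\delta\sqrt{1-U^2}-z\le\delta-\delta U^2/2-z$. ∎

**LEMMA 3.** *Let $(X,W)\sim N\{(m,0),I\}$. Fix $m$, $a>0$ and a sign, and let $K=\{0<\pm(X-z')\le a(W-h)\}$. As $h\to\infty$ with $z'$ bounded, $P(K)$ is of exact order $h^{-2}e^{-h^2/2}$. Given $K$, we have $(X-z',W-h)\to0$ in probability.*

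*Proof.* On $K$, the variable $y=W-h>0$ has subdensity $\phi(h)e^{-hy-y^2/2}g(y)$. Here $g(y)=P\{0<\pm(X-z')\le ay\}$ lies between positive multiples of $\min(y,1)$. Integration gives the order of $P(K)$ and shows that $y\to0$ in conditional probability. Finally, $|X-z'|\le ay$ on $K$. ∎

We also use the normal tail estimate $\Phi(-r)\sim\phi(r)/r$. It implies that if $\eta/\varepsilon$ tends to a positive constant as $\varepsilon\to0$, then $\Phi^{-1}(\eta)=-\ell+o(1)$ and
$$\Phi\{\Phi^{-1}(\eta)+\rho\}\sim\eta\exp(\rho\ell-\rho^2/2),\tag{3}$$
uniformly for bounded $\rho$.

## APPENDIX B. PROOFS OF THEOREM 1 AND PROPOSITION 1

*Proof of Theorem 1.* Let $A_C$ be the event that $H_{0C}$ is rejected, and $A_1$ the event that only $H_{01}$ is rejected. We apply Lemma 1(i) four times.

The point $\omega_1-\delta p_1(1,1)$ satisfies $H_{0C}$. Comparing $\omega_1$ with it gives $P_{\omega_1}(A_C)\le\Phi(\delta p_1-z)$. The gain is therefore at most $P_{\omega_1}(A_1)$.

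Comparing $(m,m)$ with $0$ gives $P_{(m,m)}(A_C\cup A_1)\le\Phi(m-z)$. The cost constraint says that $P_{\omega_C}(A_C)\ge\Phi(\delta-z_\varepsilon)$. Comparing $\omega_C$ with $(m,m)$ then gives $P_{(m,m)}(A_C)\ge\Phi(m-z_\varepsilon)$. Hence
$$P_{(m,m)}(A_1)\le\eta_m.\tag{4}$$
Comparing $\omega_1$ with $(m,m)$ proves the first inequality in (1).

For the second, note that $\phi(u-m)/\phi(u-\delta)$ is nonincreasing in $u$, and that $\int_z^{z_\varepsilon}\phi(u-\delta)\,du=\varepsilon$. Finally, $(\delta-m)^2T_1+m^2T_2$ is constant when $m=\delta/2$, and nonincreasing in $T_1$ when $m\ge\delta/2$. ∎

*Proof of Proposition 1.* Couple $B(q,h)$ with two trials that share its first stage, one that always enriches and one that never does. In the trial that always enriches, put
$$X=\sqrt q\,Z_1+\sqrt{1-q}\,Z_2,\qquad W=\sqrt{1-q}\,Z_1-\sqrt q\,Z_2.$$
This pair has the stated distributions, and $X$ is the pooled statistic. Since $Z_2=\sqrt{1-q}\,X-\sqrt q\,W$, the design rejects $H_{01}$ exactly when $(X,W)\in V$.

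On that event, $Z_1>\sqrt q\,z+\sqrt{1-q}\,h\ge z$ by (2). So a true $H_{01}$ is rejected with probability at most $\alpha$. Rejection of $H_{0C}$ requires $Z>z$ in the trial that never enriches, so the same holds for $H_{0C}$. Lemma 1(ii) covers the case where both are true, and shows that the design is matched.

The cost is thus $P_{\omega_C}\{(X,W)\in V\}\le\Phi(-h)\le e^{-h^2/2}$. At $\omega_1$, given stage 1, the pooled statistic without enrichment has the law of $X-\delta(q-p_1)$. Subtracting its rejection probability on $\{Z_2\le\theta\}$ gives the formula for the gain. ∎

## APPENDIX C. PROOFS OF THEOREM 2 AND COROLLARY 1

Since $\alpha\varepsilon\to0$, we have $w\to\infty$. Also $\delta/2=c+z_\beta$, $d\ge-z_\beta$, and $\delta$ is bounded away from zero. By passing to subsequences, we may assume that one case in the definition of $d$ holds throughout, and that $d$ converges or tends to infinity.

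*Upper bound.* For $m\in[\delta/2,\delta]$, the radius given for $\mathcal E$ in Theorem 1 is $\rho=\|v(p_1)-(m,0)\|$. Put $r=\|(z,\ell)-(m,0)\|$. By (1), $\eta_m\le\phi(r)/\phi(z_\beta)$. If $r\to\infty$, the normal tail estimate gives
$$\Phi^{-1}\{G_{\mathcal E}(\varepsilon)\}\le\rho-r+o(1).\tag{5}$$
When $p_1\le q_0$, take $m=\delta/2$. Then $r=w$ and $\rho-r=-d$.

When $p_1>q_0$, we have $p_1>1/2$ and
$$c<(p_1-1/2)\ell/\kappa.\tag{6}$$
Thus $\ell\to\infty$ and $\ell-\delta\kappa>2p_2\ell-2\kappa z_\beta\to\infty$. In particular, $d\to\infty$. The line from $(z,\ell)$ through $v(p_1)$ meets the horizontal axis at
$$m=\delta p_1-\delta\kappa\,\frac{z-\delta p_1}{\ell-\delta\kappa}.$$
Inequality (6) gives $m\ge\delta/2$. Since $z-\delta p_1\ge-z_\beta$, eventually $m\le\delta$. The point $v(p_1)$ lies between $(m,0)$ and $(z,\ell)$, so $r=\rho+d$. Now (5) gives the upper bound.

*Lower bound when $d\to\infty$.* Use $B(q,\ell)$ with $q=\max\{q_0,\ p_1+1/(\delta d)\}$, which eventually lies in $(p_1,1)$. Its cost is at most $e^{-\ell^2/2}=\varepsilon$.

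To check (2), note that its right side decreases in $q$. Since $q_0\ge1/2$, its value at $q_0$ is
$$\frac{z\ell}{2w\sqrt{q_0}(1+\sqrt{q_0})}\le\frac{z\ell}{(1+\sqrt2)w}.$$
This is eventually at most $\ell$, because $z\le2w+z_\beta$.

The gain region in Proposition 1 contains the triangle $0<X-z<W-\ell<1/d$. The function $v/\delta$ is Lipschitz near $p_1$, so $v(q)$ is within $O(1/d)$ of $v\{\max(p_1,q_0)\}$. Every point of the triangle is therefore within $d+O(1/d)$ of $v(q)$. The gain is at least a positive constant times $d^{-2}e^{-d^2/2}$, so its probit is at least $-d-o(1)$.

*Lower bound when $d\to d_\infty<\infty$.* The case $p_1>q_0$ forces $d\to\infty$, so here $p_1\le q_0$. It follows that $\delta\to\infty$ and $w-c\to k=d_\infty+z_\beta\ge0$. Hence $\ell^2=(w-c)(w+c)=\{k+o(1)\}\delta$.

Fix $k'>k$ and $\theta>0$. Take $q=1-k'/\delta$ and $h=(\sqrt{1-q}\,z-\theta)/\sqrt q$. Then $h^2\sim k'\delta$, so eventually $h\ge\ell$ and the cost is at most $\varepsilon$. The right side of (2) is asymptotic to $h/2$, so the design is eventually valid.

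At $\omega_1$ we have $X\sim N(z+z_\beta-k',1)$ and $Z_2\sim N(0,1)$, while $\delta(q-p_1)\to\infty$. The lower limit of the gain is therefore at least $\Phi(z_\beta-k')-\Phi(-\theta)$. Letting $\theta\to\infty$ and $k'\downarrow k$ gives $\Phi(-d_\infty)$. All the designs used are matched, so Theorem 2 follows. ∎

*Proof of Corollary 1.* Here $q_0\to1$ and $w-c=\ell^2/(w+c)\to2\lambda$. Thus $d\to2\lambda-z_\beta$, and Theorem 2 gives the first two limits.

For fixed designs, $z_\varepsilon-z$ is bounded, so Lemma 2 gives $T_1\to p_1$ uniformly. Comparing $\omega_1$ with $0$ in Lemma 1(i) bounds the overall power by $\Phi(\delta\sqrt{T_1}-z)\to0$. The benchmark has gain zero, so $G_{\mathcal F}(\varepsilon)\to0$. ∎

## APPENDIX D. PROOF OF THEOREM 3

Direct calculation gives
$$R(q)=\frac{\phi(z-\delta q)}{\phi(z_\beta)}\exp(\rho\ell-\rho^2/2),\qquad\rho=\delta\sqrt{q(1-q)}.\tag{7}$$
Equivalently, $R(q)$ is the density ratio of $N\{v(q),I\}$ to $N\{(\delta,0),I\}$ at $(z,\ell)$. The logarithm of this density ratio is an affine function with fixed coefficients.

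### D.1. Upper Bounds

For (i), let $q=\max(p_1,1/2)$. Apply Theorem 1 with $m=\delta q$ and $\rho=\delta\sqrt{q(1-q)}$, and use (3) and (7).

For (ii), write $T_1=p_1+U$. Lemma 2 gives $U=O(\sqrt\varepsilon)$, so
$$\kappa_U:=(p_2^2T_1+p_1^2T_2)^{1/2}=\kappa+O(\sqrt\varepsilon).$$
Apply Theorem 1 with $m=\delta p_1$ and $\rho=\delta\kappa_U$, and again use (3) and (7).

For (iii), Lemma 1(iii) shows that the design makes a rejection exactly when $Z>z$. At $y=t(p_2,-p_1)$, the hypothesis $H_{0C}$ holds and $Z\sim N(tU,1)$. For $t>0$, validity, Lemma 1(i) and (4) with $m=0$ give
$$\Phi(tU-z)-\alpha\le P_y(A_1)\le\Phi\{\Phi^{-1}(\eta_0)+t\kappa_U\}.$$
Take $t=1/(\kappa_U\ell)$. The left side is $\{1+o(1)\}tU\phi(z)$. By (3), the right side is $\{1+o(1)\}e\varepsilon\phi(z)/\phi(z_\beta)$. Hence $U\le\{1+o(1)\}e\kappa\ell\varepsilon/\phi(z_\beta)$. The gain equals $\Phi(\delta p_1+\delta U-z)-\Phi(\delta p_1-z)$, which gives the bound.

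### D.2. Lower Bound in (i) for $p_1<1/2$

Use $B(1/2,h)$, choosing $h\to\infty$ so that the cost equals $\varepsilon$. Condition (2) eventually holds. By Lemma 3, $h=\ell+o(1)$. Moreover, under $\omega_C$ and given $(X,W)\in V$, we have $(X,W)-(z,\ell)\to0$ in probability.

So, with conditional probability tending to one, $X\le z+\delta(1/2-p_1)$ and the likelihood ratio of $\omega_1$ to $\omega_C$ is $\{1+o(1)\}R(1/2)$. Proposition 1 gives a gain of at least $\{1-o(1)\}\varepsilon R(1/2)$.

### D.3. Lower Bound in (ii)

In a standard trial, reject $H_{0C}$ if $Z>z_\varepsilon$ and reject $H_{01}$ if $Z_1>k$. Choose $k$ so that the union of these events has probability $\alpha$ at $0$. Then $k\ge z$. The union is increasing in $(Z,Z_1)$, which has fixed covariance and mean $(x_C,\sqrt{p_1}\,x_1)$. So the design is valid, and its cost is $\varepsilon$.

Put $W=\sqrt{p_2}\,Z_1-\sqrt{p_1}\,Z_2$ and write $k=\sqrt{p_1}\,z_\varepsilon+\sqrt{p_2}\,h$. Then
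$$A_1=\{0\le\sqrt{p_1}(z_\varepsilon-Z)<\sqrt{p_2}(W-h)\},\qquad P_0(A_1)=\eta_0\sim\varepsilon\phi(z)/\phi(z_\beta).$$
By Lemma 3, $(Z,W)-(z,\ell)\to0$ in $P_0$-probability given $A_1$. The likelihood ratio of $\omega_1$ to $0$ at $(z,\ell)$ is $R(p_1)\phi(z_\beta)/\phi(z)$. Thus $P_{\omega_1}(A_1)\ge\{1-o(1)\}\varepsilon R(p_1)$.

Raising the threshold from $z$ to $z_\varepsilon$ loses $O(\varepsilon)$ at $\omega_1$. This is negligible because $R(p_1)\to\infty$.

### D.4. Lower Bounds in (iii), and in (i) for $p_1\ge1/2$

These designs allow $H_{0C}$ to be rejected after enrichment. They compensate by withholding that rejection when the subpopulations look very different.

*The design.* Choose $h$, a set $J\supset(h,\infty)$, and $U>0$ with $hU\to0$ as $h\to\infty$. Enroll a fraction $f=1-U/p_2$ from the combined population. From stage 1, compute $W=\sqrt{p_2}\,Z_1-\sqrt{p_1}\,Z_2$. Enroll the rest from subpopulation 1 if $W\in J$, and from the combined population otherwise. Define
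$$k(W)=\begin{cases}z,&W\le h,\\ z+1/h,&h<W\le h+1,\\ \infty,&W>h+1.\end{cases}$$
Reject $H_{0C}$ if $Z>k(W)$, and reject $H_{01}$ if $z<Z\le k(W)$.

Put $t=x_1-x_2$ and $\mu=t\kappa\sqrt f$. The contrast $W$ is independent of the pooled stage 1 statistic, so
$$W\sim N(\mu,1),\qquad Z\mid W\sim N\{x_C+tU\,1(W\in J),\ 1\}.\tag{8}$$
The design is matched by Lemma 1(ii). By (8), its cost does not depend on $U$ or $J$, and is asymptotic to $\Phi(-h)\phi(z_\beta)/h$. Choose $h\to\infty$ so that the cost equals $\varepsilon$. Then $h=\ell+o(1)$. Also by (8),
$$\text{gain}\sim P_{\omega_1}(W\in J)\,\delta U\phi(z-\delta p_1).\tag{9}$$

*Validity.* Lemma 1(ii) covers the case where both hypotheses hold. If only $H_{01}$ holds, then $t<0$, and the error is at most $\Phi(-h)\le\alpha$ for large $h$.

If only $H_{0C}$ holds, then $t>0$. By (8), at fixed $t$ the error is largest when $x_C=0$. If $\mu\ge h+1+z$, it is at most $P(W\le h+1)\le\alpha$. For $0<\mu\le h+1+z$, we have $tU\to0$ uniformly, and the error is at most
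$$\alpha+P(W\in J)\{\Phi(tU-z)-\alpha\}-\Phi(\mu-h)\{\Phi(tU-z)-\Phi(tU-z-1/h)\}.$$
The two differences in braces are uniformly asymptotic to $\phi(z)\mu U/\kappa$ and $\phi(z)/h$. So the design is valid for large $h$ provided that
$$\limsup_{h\to\infty}\frac{hU\Gamma}{\kappa}<1,\qquad\Gamma=\sup_{0<\mu\le h+1+z}\frac{\mu\,P(W\in J)}{\Phi(\mu-h)}.\tag{10}$$
Fix $\gamma\in(0,1)$.

*Fixed designs.* Take $J=\mathbb R$, so that enrollment is set in advance. Since $\Phi/\phi$ is increasing, $\Phi(\mu-h)\ge\Phi(-h)e^{\mu h-\mu^2/2}$. For $\mu\le1$, this gives
$$\frac{\mu\Phi(-h)}{\Phi(\mu-h)}\le\mu e^{-\mu(h-1/2)}\le\frac1{e(h-1/2)}.$$
For $1\le\mu\le h+1+z$, the same ratio is at most $(h+1+z)e^{-h+1/2}=o(1/h)$. Thus $\Gamma\le\{1+o(1)\}/\{eh\Phi(-h)\}$, and (10) holds for
$$U=\gamma e\kappa\Phi(-h)\sim\gamma e\kappa\ell\varepsilon/\phi(z_\beta).$$
Substituting in (9) and letting $\gamma\uparrow1$ proves (iii).

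*Adaptive designs.* Take $J=(h-b,\infty)$ with $b=1/(\delta\kappa)$, and put $r(\mu)=\Phi(\mu-h+b)/\Phi(\mu-h)$. Uniformly for $0\le\mu\le h/2$,
$$r(\mu)\sim\exp\{b(h-\mu)-b^2/2\}.$$
The function $\mu e^{-b\mu}$ is largest at $\mu=\delta\kappa$. By log-concavity of $\Phi$, the function $r$ is decreasing. So for $h/2\le\mu\le h+1+z$,
$$\mu r(\mu)\le(h+1+z)r(h/2)=o\{r(\delta\kappa)\}.$$
Thus $\Gamma\sim\delta\kappa\,r(\delta\kappa)$, and (10) holds for $U=\gamma/\{\delta h\,r(\delta\kappa)\}$.

At $\omega_1$, $\mu=\delta\kappa+o(1/h)$. By (9), the normal tail estimate and (7),
$$\text{gain}\sim\gamma\,\Phi(\delta\kappa-h)\,\phi(z-\delta p_1)/h\sim\gamma\,\varepsilon R(p_1).$$
Letting $\gamma\uparrow1$ completes the proof of (i). ∎

## APPENDIX E. VERIFICATION OF THE EXAMPLE

Lemma 1(ii) shows that the design is matched, and controls its error when both hypotheses hold. The statistic $Z_C$ has unit variance and mean $0.96x_C$, so a true $H_{0C}$ is rejected with probability at most $\alpha$.

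Suppose that $x_1\le0$. Given $Z_1=y$, the event $Z>z\ge Z_C$ confines the independent variable $Z_2$ to an interval of length $(7/12)(y-5z/7)_+$. For $y>0$, the density of $Z_1$ is at most $\phi(y)$. Hence $H_{01}$ is rejected with probability at most
$$\Phi(-1.7)+\frac7{12}\phi(0)\int_{5z/7}^{1.7}(y-5z/7)\phi(y)\,dy<0.0446+0.0041<0.05.$$
So the design is valid.

Its overall power at $\omega_1$ is $\Phi(0.64\delta-z)>0.478$. The other four entries of Table 1 are bivariate normal probabilities. For standard normal $X,Y$ with correlation $\cos\psi$, the identity of Plackett (1954) gives
$$P(X\le a,Y\le b)=\Phi\{\min(a,b)\}-\frac1{2\pi}\int_0^\psi\exp\Bigl\{-\frac{(a-b)^2}{2\sin^2u}-\frac{ab}{1+\cos u}\Bigr\}\,du.$$
Evaluating it with $z=1.64485$ and $\delta=2.48647$ gives the following bounds.

| Event | Alternative | $a$ | $b$ | $\cos\psi$ | Probability exceeds |
|---|---|---|---|---|---|
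| $Z>z,\ Z_C>z$ | $\omega_C$ | 0.8416 | 0.7422 | 0.96 | 0.750 |
| $Z>z,\ Z_C>z$ | $\omega_1$ | −0.0535 | −0.4513 | 0.96 | 0.321 |
| $Z>z,\ Z_1>1.7$ | $\omega_C$ | 0.8416 | 0.2892 | 0.80 | 0.590 |
| $Z>z,\ Z_1>1.7$ | $\omega_1$ | −0.0535 | 0.2892 | 0.80 | 0.430 |

The first two rows are the power to reject $H_{0C}$. The event in the last two rows implies rejection of $H_{01}$. ∎
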